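# Learnability of Realizable Partial-Label Regression with Bounded Candidate Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial-label regression, the true label of each example is hidden in a set of real-valued candidates. The existing theory assumes an ambiguity degree $\gamma<1$ and a finite pseudo-dimension. We determine how far the second assumption can be relaxed for distribution-free learning, when labels lie in $[0,1]$, some model in the class fits the true labels exactly, and candidate sets have size at most a fixed $k\ge2$. For convex classes containing two distinct constants, it cannot be relaxed at all. In particular, for Lipschitz or monotone regression with one false label and $\gamma=0$, no method has smaller worst-case risk than ignoring the data, at any sample size. An arbitrary class is learnable if and only if it is learnable from true labels and its *twin dimension* is finite at every scale. This dimension depends on $\gamma$ only through $\lceil1/\gamma\rceil$, and each of $1/2,1/3,\dots$ is the exact learnability threshold of some class. For $\gamma>0$, we also characterize the strictly smaller family of classes on which every minimizer of the least candidate loss succeeds.

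## Introduction

A basic question about any form of weak supervision is whether it can replace full supervision once enough data are available. In *partial-label learning* (PLL), each example carries several candidate labels, including the true one. The standard assumption is that the *ambiguity degree* $\gamma$, the largest probability with which a given false label is a candidate, is below one (Cour, Sapp, and Taskar 2011). With finitely many labels, this assumption settles the realizable case: every class learnable from true labels is learnable from candidate labels (Liu and Dietterich 2014).

Cheng et al. (2023) carried the same assumption over to real-valued labels, in a setting they named *partial-label regression* (PLR). Their identification method minimizes the smallest loss among the candidates. They showed that the true model is the only minimizer of this surrogate risk. Under a finite pseudo-dimension assumption, they also gave a convergence analysis for the surrogate risk.

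Finite pseudo-dimension excludes Lipschitz functions, monotone functions, and balls in infinite-dimensional kernel spaces. In supervised regression, scale-sensitive dimensions remove this restriction, and one might expect the same in PLR. This leads to our question: *which classes can be learned from real-valued candidate labels when the ambiguity degree is below one?*

We answer it for distribution-free learning in the realizable case, with labels in $[0,1]$ and candidate sets of bounded size. Our contributions are as follows:

- We show that there is exactly one obstruction beyond those of supervised learning: two large, well-separated products of label sets in the class. The labels within each product may be arbitrarily close together.
- We bound the minimax risk from both sides in terms of the size $D$ of this obstruction. At constant accuracy, the bounds contribute order $\sqrt D$ and $D$ examples. Both orders occur, already with two candidates.
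- We characterize, for $\gamma>0$, when the identification method succeeds under arbitrary tie-breaking. On convex classes it succeeds whenever any method does, but on general classes it does not.
- We prove that finite pseudo-dimension is necessary for convex classes containing two distinct constants. We also construct, for each integer $v\ge2$, a class that is learnable exactly when $\gamma<1/v$.

## Preliminaries

This section reviews the closest results and the tools that we borrow.

**Partial-Label Learning.** The analysis of Liu and Dietterich (2014) uses the Natarajan dimension and the number of labels. Lv et al. (2020) and Cabannes, Rudi, and Bach (2020) studied the consistency of the least candidate loss. For interval targets, Pukdee, Ke, and Gupta (2025) proved distribution-dependent bounds for Lipschitz classes and argued that the ambiguity degree may be unsuitable for regression. Our results make the reach of that assumption precise for bounded candidate sets.

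**Regression.** Attias et al. (2023) characterized realizable supervised regression by a one-inclusion graph dimension, and the success of all empirical risk minimizers by a scaled graph dimension. Bartlett, Long, and Williamson (1996) observed that tiny variations of real labels can help a learner by encoding the target. We show that such variations can also hide the target.

**Combinatorial Tools.** A single product of label sets defines the list Natarajan dimension. The associated Sauer lemma, a version of which is Eq. (4) below, is due to Daniely, Schapira, and Shahaf (2015) and Charikar and Pabbaraju (2023). Our list of models combines enumeration of labelings (Hopkins et al. 2022) with compression by medians (David, Moran, and Yehudayoff 2016; Hanneke, Kontorovich, and Sadigurschi 2019). Selection by pairwise tests is classical (Devroye and Lugosi 2001), and the new part of our method is the test itself. Lemma 3 adapts the halving argument of Alon et al. (2021); Hanneke et al. (2026) use related counting for set-valued hypotheses.

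## The Proposed Characterizations

We first consider arbitrary methods, then the identification method, and finally convex classes. Proofs are in the appendices.

**Notations.** Let $\mathcal F$ be a nonempty class of functions from $\mathcal X$ to $[0,1]$. Fix an integer $k\ge2$ and $\gamma\in[0,1)$. An *admissible distribution* consists of a target $f^\star\in\mathcal F$, a distribution $\mu$ of instances, and a conditional distribution of $S\subseteq[0,1]$ such that, for every $x$,

$$f^\star(x)\in S,\qquad |S|\le k,\qquad \Pr(y\in S\mid x)\le\gamma\quad\text{for all }y\ne f^\star(x).$$

The risk is $R(f)=\mathbb E_\mu(f(x)-f^\star(x))^2$. A method maps $n$ independent examples $(x_i,S_i)$ to any function $\hat f:\mathcal X\to[0,1]$. By convexity of the loss, randomization does not help. The minimax risk is

$$\mathcal R_n=\inf_{\text{methods}}\ \sup_{\text{admissible distributions}}\mathbb E\,R(\hat f).$$

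We call $\mathcal F$ *learnable* if $\mathcal R_n\to0$, and *supervised learnable* if this holds when $S=\{f^\star(x)\}$ always. As usual, the sets and maps formed from $\mathcal F$ are assumed measurable.

Let $m(\alpha)\ge1$ be the least number of correctly labeled examples from which some deterministic rule achieves $\mathbb E\,\mu(|\hat f-f^\star|>\alpha)\le1/3$ for all $\mu$ and $f^\star$. By Markov's inequality, $m(\alpha)<\infty$ for all $\alpha>0$ if $\mathcal F$ is supervised learnable.

### The Twin Dimension

For $\gamma>0$, put $w=\lceil1/\gamma\rceil$ and call a set of exactly $w$ labels a *side*. For $\gamma=0$, put $w=\infty$ and call an uncountable compact set of labels a side. In both cases, every side carries a probability distribution whose atoms have mass at most $\gamma$. A *box* is a product of sides.

The *twin dimension* $D_w(\alpha)$ is the supremum of all $D$ for which the restriction of $\mathcal F$ to some points $x_1,\dots,x_D$ contains boxes $\prod_iA_i$ and $\prod_iB_i$ with

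$$|a-b|>\alpha\qquad\text{for all }i,\ a\in A_i,\ b\in B_i.\tag{1}$$

These points are necessarily distinct, since every side has at least two labels. The scale $\alpha$ constrains only the distance between the boxes, and the sides may have arbitrarily small diameter.

**Learnability.** Twin boxes allow the true labels and the false labels to exchange roles. Our main result says that nothing else can go wrong.

**Theorem 1.** *The class $\mathcal F$ is learnable if and only if it is supervised learnable and $D_w(\alpha)<\infty$ for every $\alpha>0$.*

Theorem 1 implies that learnability is the same for all $k\ge2$. On $0<\gamma<1$, it can change only at the values $1/2,1/3,\dots$.

**Convergence Analysis.** The characterization follows from finite-sample bounds on the true risk.

**Theorem 2.** *There is a constant $C=C(k,\gamma)$ such that, for all $\alpha>0$ and $n\ge2$,*

$$\frac{\alpha^2}{4}\left(1-\frac{n^2}{2D_w(\alpha)}\right)\ \le\ \mathcal R_n\ \le\ 16\alpha^2+C\,\frac{D_w(\alpha)+m(\alpha)\ln^2n}{n}.$$

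*The lower bound is asserted when $D_w(\alpha)\ge1$.*

The method behind the upper bound builds a finite list of models and compares them in pairs. Both models in a pair may be close to functions that fit the candidate labels perfectly, so comparing their losses is not enough. A finite twin dimension provides a subsample on which the class contains no large box near at least one of the two models. Near that model, random false labels are unlikely to be fitted. We accept it if a fit exists, and otherwise accept its rival.

### The Identification Method

The identification method minimizes $\widehat R_{\min}(f)=\frac1n\sum_i\min_{y\in S_i}(f(x_i)-y)^2$ over $\mathcal F$. Its minimizers are the *consistent* models, those with $f(x_i)\in S_i$ for all $i$. We say that it *learns* $\mathcal F$ if

$$\sup_{\text{admissible distributions}}\mathbb E\sup\{R(f):f\in\mathcal F\text{ is consistent}\}\to0 .$$

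The progressive identification loss of Cheng et al., with their softmax weights extended continuously to zero loss, has the same minimizers.

Call distinct points $x_1,\dots,x_G$ *anchored at scale $\alpha$* if there are $f_0\in\mathcal F$ and sets $A_i$, each either $\{f_0(x_i)\}$ or a side, with the following property. For every $I\subseteq[G]$ and $a\in\prod_{i\in I}A_i$, some $f\in\mathcal F$ satisfies

$$f(x_i)=a_i\ \ (i\in I),\qquad |f(x_i)-f_0(x_i)|>\alpha\ \ (i\notin I).\tag{2}$$

Let $G_w(\alpha)$ be the supremum of such $G$. Allowing only singletons would give the scaled graph dimension of Attias et al. (2023).

**Theorem 3.** *Let $0<\gamma<1$. The identification method learns $\mathcal F$ if and only if $G_w(\alpha)<\infty$ for every $\alpha>0$.*

Theorem 3 gives the weakest assumption on the class under which all minimizers of the identification loss converge uniformly in true risk.

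### The Convex Case

For convex classes, the two characterizations coincide and no longer depend on $\gamma$. Writing $\dim$ for affine dimension, let

$$H(\alpha)=\sup_{f,g\in\mathcal F}\dim\mathcal F|_{\{x:\,|f(x)-g(x)|>\alpha\}} .$$

**Theorem 4.** *Let $\mathcal F$ be convex, $k\ge2$ and $0\le\gamma<1$. The following are equivalent:*

1. *$\mathcal F$ is learnable.*
2. *The identification method learns $\mathcal F$.*
3. *$H(\alpha)<\infty$ for every $\alpha>0$.*

*If $\mathcal F$ contains two distinct constants, these conditions are equivalent to finite pseudo-dimension of $\mathcal F$, and also to that of the loss class $\{x\mapsto(f(x)-y)^2:f\in\mathcal F,\ y\in[0,1]\}$. If $\mathcal F$ contains the constants $0$ and $1$ and has infinite pseudo-dimension, then $\mathcal R_n=1/4$ for every $n$.*

Thus, on convex classes containing two distinct constants, no method can dispense with the complexity assumption of Cheng et al. The value $1/4$ is already achieved by always predicting $1/2$.

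## Examples

**Lipschitz and Monotone Regression.** The 1-Lipschitz functions and the nondecreasing functions from $[0,1]$ to $[0,1]$ are both supervised learnable. By Theorem 4, both classes have $\mathcal R_n=1/4$, even for $k=2$ and $\gamma=0$.

In the Lipschitz case, one can take $x_i=i/D$, $A_i=[0,1/D]$ and $B_i=[1-1/D,1]$. The single false label is then uniform on an interval and independent of the instance. The surrogate risk still converges uniformly, because the class is totally bounded in the supremum norm. What fails is uniform control of the true risk by the surrogate. This does not contradict model consistency, which concerns one fixed distribution.

**Thresholds and Separation.** Without convexity, both the ambiguity degree and the choice of method matter.

**Theorem 5.** *There are classes, totally bounded in the supremum norm, with the following properties for all $k\ge2$.*

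1. *For each integer $v\ge2$, there is one that is learnable exactly when $\gamma<1/v$.*
2. *There is one that is learnable for every $\gamma\in[0,1)$, but that the identification method does not learn for any such $\gamma$.*

**Tightness of the Convergence Analysis.** The two bounds in Theorem 2 take effect at $n\approx\sqrt D$ and $n\approx D$. Neither exponent can be improved.

**Theorem 6.** *Let $k=2$, $0\le\gamma<1$, $0<\tau<1/4$ and $D\ge1$. There are two classes, each with $m(\tau)=1$ and $D_w(\alpha)=D$ for $0<\alpha\le1/2$, such that:*

1. *the first has $\mathcal R_n\le\tau^2+\left(\frac{1+\gamma}2\right)^{\lfloor n/(4\sqrt D)\rfloor}$;*
2. *the second has $\mathcal R_n\ge1/16$ for all $n\le D$.*

## Conclusion

We characterized distribution-free learnability in realizable PLR with bounded labels and bounded candidate sets. Unlike in classification with finitely many labels, an ambiguity degree below one does not preserve learnability, and twin boxes account for every failure. For convex classes containing two distinct constants, finite pseudo-dimension is both necessary and sufficient.

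Our general method is not computationally efficient, and we did not optimize its dependence on $k$ and $\gamma$. We have also not characterized learning with unbounded candidate sets, or the success of the identification method on nonconvex classes at $\gamma=0$.

## References

- Alon, N.; Hanneke, S.; Holzman, R.; and Moran, S. 2021. A theory of PAC learnability of partial concept classes. *FOCS*.
- Attias, I.; Hanneke, S.; Kalavasis, A.; Karbasi, A.; and Velegkas, G. 2023. Optimal learners for realizable regression: PAC learning and online learning. arXiv:2307.03848.
- Bartlett, P.; Long, P.; and Williamson, R. 1996. Fat-shattering and the learnability of real-valued functions. *JCSS*.
- Cabannes, V.; Rudi, A.; and Bach, F. 2020. Structured prediction with partial labelling through the infimum loss. *ICML*.
- Charikar, M.; and Pabbaraju, C. 2023. A characterization of list learnability. *STOC*.
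- Cheng, X.; Wang, D.-B.; Feng, L.; Zhang, M.-L.; and An, B. 2023. Partial-label regression. *AAAI*. arXiv:2306.08968.
- Cour, T.; Sapp, B.; and Taskar, B. 2011. Learning from partial labels. *JMLR*.
- Daniely, A.; Schapira, M.; and Shahaf, G. 2015. Inapproximability of truthful mechanisms via generalizations of the VC dimension. *STOC*.
- David, O.; Moran, S.; and Yehudayoff, A. 2016. Supervised learning through the lens of compression. *NeurIPS*.
- Devroye, L.; and Lugosi, G. 2001. *Combinatorial Methods in Density Estimation*. Springer.
- Eggleston, H. G. 1954. Two measure properties of Cartesian product sets. *Quart. J. Math.*
- Hanneke, S.; Kontorovich, A.; and Sadigurschi, M. 2019. Sample compression for real-valued learners. *ALT*.
- Hanneke, S.; Mansouri, F.; Pour, A. F.; Shaeiri, A.; and Wang, K. 2026. PAC learning with multiple correct answers. arXiv:2611.05133.
- Hopkins, M.; Kane, D.; Lovett, S.; and Mahajan, G. 2022. Realizable learning is all you need. *COLT*.
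- Kechris, A. 1995. *Classical Descriptive Set Theory*. Springer.
- Liu, L.-P.; and Dietterich, T. 2014. Learnability of the superset label learning problem. *ICML*.
- Lv, J.; Xu, M.; Feng, L.; Niu, G.; Geng, X.; and Sugiyama, M. 2020. Progressive identification of true labels for partial-label learning. *ICML*.
- Pukdee, R.; Ke, Z.; and Gupta, C. 2025. Learning from interval targets. arXiv:2510.20925.

## A Proofs of Theorems 1 and 2

Theorem 1 follows from Theorem 2. Singleton candidate sets are admissible, so supervised learnability is necessary. If $D_w(\alpha)=\infty$, then $\mathcal R_n\ge\alpha^2/4$ for all $n$. Conversely, the two conditions give $\limsup_n\mathcal R_n\le16\alpha^2$ for every $\alpha>0$.

### The Lower Bound

Take boxes satisfying Eq. (1) on $D$ points, and let $\mu$ be uniform on these points. Equip each side with a distribution whose atoms have mass at most $\gamma$. Draw $a\in\prod A_i$ and $b\in\prod B_i$ with all coordinates independent.

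In the first experiment, the target takes the values $a$, and each occurrence of $x_i$ receives one fresh false label drawn from $B_i$. In the second, the target takes the values $b$, and fresh false labels are drawn from $A_i$. Both distributions are admissible for every $a$ and $b$.

With probability at least $1-n^2/(2D)$, the sampled indices $i_1,\dots,i_n$ are distinct. Condition on such indices and let $\sigma=(x_{i_j},\{a_{i_j},b_{i_j}\})_{j\le n}$. The pair consisting of the target values and the sample has the law of $(a,\sigma)$ in the first experiment, and of $(b,\sigma)$ in the second. For the output $\hat f$ on $\sigma$ and every $i$,

$$(\hat f(x_i)-a_i)^2+(\hat f(x_i)-b_i)^2\ge\alpha^2/2 .$$

Averaging over $i$ and the two experiments gives the bound. If $D_w(\alpha)=\infty$, let $D\to\infty$.

### Fitting False Labels

Put $\Delta=1-(w-1)\gamma>0$ if $\gamma>0$, and $\Delta=1$ if $\gamma=0$. A *false-label set* is a random set $Z\subseteq[0,1]$ with $|Z|\le k$ and $\Pr(y\in Z)\le\gamma$ for all $y$.

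**Lemma 1.** *Take $r$ independent copies $Z^1,\dots,Z^r$ of a false-label set. Let $\hat p(y)$ be the fraction containing $y$, and let $q=\max_y\hat p(y)$. Then $\mathbb E(q-\gamma)_+^2\le k/r$.*

*Proof.* Let $p(y)=\Pr(y\in Z^1)$. Since $\sum_yp(y)\le k$, it has countable support. Put $\rho=\sum_yp(y)^2$. Then $\mathbb E\sum_y\hat p(y)p(y)=\rho$, and

$$\mathbb E\sum_y\hat p(y)^2=r^{-2}\sum_{j,j'}\mathbb E|Z^j\cap Z^{j'}|\le k/r+\rho .$$

Hence $\mathbb E\sum_y(\hat p(y)-p(y))^2\le k/r$. This sum is at least $(q-\gamma)_+^2$. ∎

Let $*$ be a symbol that is not a label. The *box dimension* of $A\subseteq([0,1]\cup\{*\})^t$ is the largest $|I|$ such that the projection $A|_I$ contains a box.

**Lemma 2.** *There are an integer $K\ge1$ and $\theta\in(0,1/8]$, depending only on $k$ and $\gamma$, with the following property. If $A$ has box dimension at most $t/K$ and $Z_1,\dots,Z_t$ are independent false-label sets, then*

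$$\Pr\big(\exists a\in A:\ a_i\in Z_i\text{ for at least }(1-2\theta)t\text{ indices}\big)\le e^{-\Delta t/8}.$$

*Proof.* We first find $\lambda=\lambda(k,\gamma)>1$ such that every $A\subseteq[0,1]^t$ of box dimension at most $d$ satisfies

$$\Pr\Big(A\cap\prod_iZ_i\ne\emptyset\Big)\le\lambda^de^{-\Delta t/2}.\tag{3}$$

*Case $\gamma>0$.* If $V\subseteq\prod_{i\le t}Y_i$ has box dimension at most $d$, where the $Y_i$ are sets of at most $L$ labels, then for every $\lambda\ge1$,

$$|V|\le\lambda^d(w-1+L^w/\lambda)^t.\tag{4}$$

This is clear for $t=0$. For the induction step, note that $j\le w-1+\binom jw$ for all $j\geq 1$. Apply this to the number of extensions of each prefix of length $t-1$. We get $|V|\le(w-1)|V'|+\sum_B|V_B|$, where $V'$ is the set of prefixes, $B$ ranges over the $w$-subsets of $Y_t$, and $V_B$ consists of the prefixes that extend by every label in $B$. Each $V_B$ has box dimension at most $d-1$, and is empty if $d=0$. Eq. (4) follows.

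Set $r=\lceil16kw^2/\Delta^2\rceil$, $L=rk$ and $\lambda=4L^w/\Delta$. Generate each $Z_i$ by drawing $r$ independent copies and selecting one uniformly. Let $Y_i$ be the union of the copies, and let $q_i$ be as in Lemma 1. Given the copies, the probability in Eq. (3) is at most $|A\cap\prod Y_i|\prod q_i$. The $q_i$ are independent, and $\mathbb Eq_i\le\gamma+\Delta/(4w)$. Eq. (3) now follows from Eq. (4) and

$$\Big(w-1+\frac\Delta4\Big)\Big(\gamma+\frac{\Delta}{4w}\Big)\le1-\frac\Delta2 .$$

*Case $\gamma=0$.* Eggleston (1954) proved that a subset of $[0,1]^2$ of positive Lebesgue measure contains a product $P\times Q$ of nonempty perfect sets, with $Q$ of positive measure. Every atomless Borel probability measure on a Polish space is Borel isomorphic to Lebesgue measure on $[0,1]$, and every uncountable Borel set contains an uncountable compact set (Kechris 1995, Theorems 17.41 and 13.6). Splitting off one coordinate at a time, we conclude that a set of positive measure under a product of finite atomless measures contains a box.

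The measures $\nu_i(E)=\mathbb E|Z_i\cap E|$ are finite and atomless, and independence gives $\mathbb E|A\cap\prod Z_i|=(\bigotimes\nu_i)(A)$. If $t>d$, this quantity is therefore zero. If $t\le d$, Eq. (3) is trivial with $\lambda=e$.

*Allowing mismatches.* Take an integer $K\ge8\ln\lambda/\Delta$. Choose $\theta\in(0,1/8]$ so that the binary entropy of $2\theta$, in nats, is at most $\Delta/8$. There are at most $e^{\Delta t/8}$ sets $J\subseteq[t]$ with $|J|\ge(1-2\theta)t$, and each has $|J|\ge3t/4$. Apply Eq. (3) to the vectors of $A|_J$ that contain no $*$. The union bound gives $e^{\Delta t/8}\lambda^{t/K}e^{-3\Delta t/8}\le e^{-\Delta t/8}$. ∎

### The Upper Bound

Assume that $D=D_w(\alpha)$ and $m=m(\alpha)$ are finite. By adjusting $C$, it suffices to treat $2n$ examples with $n\ge2$, split into two halves. Let $u$ be the least odd integer exceeding $18\ln n$, and put $b=mu$. We may assume $b\le n/2$, since the bound is otherwise trivial. Call a model *accurate at $x$* if it is within $\alpha$ of $f^\star(x)$.

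**Step 1: A list containing a good model.** Take any sequence of $b$ examples from the first half, with repetitions allowed, and one candidate label for each. Split the sequence into $u$ blocks of length $m$. Run the rule defining $m(\alpha)$ on each block, and take the pointwise median of the outputs. All such choices give a list of $M\le(nk)^b$ models.

For every distribution on the first-half instances, some correctly labeled block yields a model that is accurate on mass at least $2/3$. By the minimax theorem, there is a distribution on blocks whose output is accurate at each of these instances with probability at least $2/3$. Draw $u$ blocks from it. By Hoeffding's inequality, their median is inaccurate at a given instance with probability at most $e^{-u/18}<1/n$. So some correctly labeled sequence gives a median $g_0$ that is accurate on the whole first half.

For each of the $n^b$ index sequences, the correctly labeled median is independent of the unused instances, of which there are at least $n/2$. Put $\eta=2(b+1)\ln n/n$. With probability at least $1-n^be^{-\eta n/2}=1-1/n$, we therefore have

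$$\mu(|g_0-f^\star|>\alpha)\le\eta .$$

Condition on a first half for which this holds.

**Step 2: The pairwise test.** Set $t=KD+\lceil C_1b\ln n\rceil$ and $N=Kt$. Here $C_1=C_1(k,\gamma)$ is large enough that $\theta t\ge2\eta n$ and that each of $e^{-\theta t/6}$, $Me^{-\Delta t/8}$ and $Me^{-N/4}$ is at most $1/n$.

Two list members $g,h$, taken in list order, are compared only if at least $N$ second-half instances lie in $\{|g-h|>3\alpha\}$. Denote the first $N$ such examples by $(x_i,S_i)_{i\le N}$. For $\phi\in\{g,h\}$, form $A^\phi$ from the vectors $(f(x_i))_{i\le N}$, $f\in\mathcal F$, by replacing each entry farther than $\alpha$ from $\phi(x_i)$ with $*$. Select a model $\phi$ and an index set $I$ as follows.

- If $A^g$ has box dimension less than $t$, take $\phi=g$ and $I=[N]$.
- Otherwise, take $\phi=h$ and a set $I$ of size $t$ such that $A^g|_I$ contains a box.

In the second case, any box of $A^h$ on a subset of $I$, together with the projection of the box of $A^g$, satisfies Eq. (1). Hence $A^h|_I$ has box dimension at most $D\le t/K$. In both cases, $|I|\ge t$ and $A^\phi|_I$ has box dimension at most $|I|/K$. The selection does not use the second-half candidate sets.

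The model $\phi$ wins if some $a\in A^\phi$ has $a_i\in S_i$ for at least $(1-\theta)|I|$ indices $i\in I$. Otherwise, the other model wins. The method outputs a list member that loses no comparison, or the constant $1/2$ if there is none.

**Step 3: The good model never loses.** By the Chernoff bound, $g_0$ is inaccurate at no more than $\theta t$ second-half instances, except with probability at most $e^{-\theta t/6}$. Condition on instances for which this holds, and consider a comparison involving $g_0$.

If $\phi=g_0$, then the vector coming from $f^\star$ makes $g_0$ win. Suppose that $\phi$ is the other model. Wherever $g_0$ is accurate, every label within $\alpha$ of $\phi(x_i)$ is false. So $\phi$ can win only if some $a\in A^\phi$ has $a_i\in S_i\setminus\{f^\star(x_i)\}$ for at least $(1-2\theta)|I|$ indices in $I$. By Lemma 2, this has probability at most $e^{-\Delta t/8}$. A union bound shows that $g_0$ loses no comparison, except with probability at most $1/n$.

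**Step 4: The risk.** Except with probability at most $Me^{-N/4}$, every list member $g$ with $\mu(|g-g_0|>3\alpha)>2N/n$ is compared with $g_0$. When all the preceding events hold, every such $g$ loses. The output $\hat f$ then satisfies $\mu(|\hat f-f^\star|>4\alpha)\le2N/n+\eta$. Adding the four failure probabilities gives

$$\mathbb ER(\hat f)\le16\alpha^2+2N/n+\eta+4/n ,$$

which has the required form. ∎

## B Proof of Theorem 3

**Necessity.** Take $2n^2$ anchored points, with $\mu$ uniform and $f^\star=f_0$. At $x_i$, let $S=\{f_0(x_i),z\}$ with $z$ uniform on $A_i$. With probability at least $3/4$, no instance repeats. Eq. (2) then gives a consistent model that errs by more than $\alpha$ at every unseen point, so its risk is at least $\alpha^2/2$.

**Sufficiency.** We use the following covering lemma.

**Lemma 3.** *Let $A\subseteq\prod_{i\le N}Y_i$, where $|Y_i|\le L$, and declare some nonempty subsets of each $Y_i$ to be large. Suppose that $|I|\le d$ whenever $A|_I$ contains a product of large sets. Put $s=\lceil2Ld\ln(1+N2^L)\rceil$. There is a collection of at most $(1+NL)^s$ sequences $(T_1,\dots,T_N)$ of non-large sets such that every $a\in A$ has, for one of these sequences, $a_i\in T_i$ for all but at most $s$ indices.*

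*Proof.* For $V\subseteq A$, let $W_i(V)$ count the families $(T_j)_{j\in I}$ of large sets with $I\subseteq\{i,\dots,N\}$ and $\prod_{j\in I}T_j\subseteq V|_I$. The empty family counts when $V\neq\emptyset$. Thus $W_1(A)\le(1+N2^L)^d$. For nonempty $V$, write $V_y=\{a\in V:a_i=y\}$ and

$$T(V,i)=\Big\{y\in Y_i:\ W_{i+1}(V_y)>\Big(1-\frac1{2L}\Big)W_i(V)\Big\}.$$

Suppose that $T(V,i)$ is large. More than $W_i(V)/2$ families are counted by $W_{i+1}(V_y)$ for all $y\in T(V,i)$ simultaneously. Each is counted by $W_i(V)$ both with and without the additional set $T_i=T(V,i)$. This gives $W_i(V)>W_i(V)$, so $T(V,i)$ cannot be large.

Given $a$, start from $V=A$. For $i=1,\dots,N$, output $T_i=T(V,i)$, and replace $V$ by $V_{a_i}$ if $a_i\notin T_i$. The quantity $W_i(V)$ never increases and stays at least one. Each replacement multiplies it by at most $1-1/(2L)$, so there are at most $s$ replacements. The pairs $(i,a_i)$ at which they occur determine the output sequence. ∎

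Fix $\alpha,\varepsilon\in(0,1)$. Call a label $y$ *far* at $x$ if $|y-f^\star(x)|>\alpha$. It suffices to show that, with probability tending to one uniformly over admissible distributions, no consistent model is far on a set of mass greater than $\varepsilon$. All consistent models then have risk at most $\alpha^2+\varepsilon$.

Draw $n$ additional ghost instances. Let $E$ be the event that some consistent model is far on at least $\varepsilon n/2$ of them. For $\varepsilon n\ge8$, the Chernoff bound shows that the failure probability is at most $2\Pr(E)$.

Generate the data in two stages. First, draw $n$ pairs of independent instances, with $r=\lceil128w^2k/(\varepsilon\Delta^2)\rceil$ independent candidate sets at each instance. Second, choose uniformly in each pair the training instance and one of its $r$ sets. The other instance is the ghost.

Call an instance *typical* if each false label occurs in at most a fraction $\gamma+\Delta/(2w)$ of its sets. By Lemma 1 and Markov's inequality, an instance is atypical with probability at most $\varepsilon/32$. So at most $\varepsilon n/8$ instances are atypical, except with probability at most $e^{-\varepsilon n/48}$. Condition on such a first stage.

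For each of the $2n$ instances, let $Y_i$ consist of the labels in its $r$ sets and two extra symbols. One symbol stands for all other far labels and is itself called far. The other stands for all remaining labels. Encoding the models in $\mathcal F$ gives a set $A\subseteq\prod Y_i$, with $|Y_i|\le rk+2$. Declare $T\subseteq Y_i$ large if it contains a far element and also contains either the true label or at least $w$ real labels.

A product of large sets in $A|_I$ gives Eq. (2) on the corresponding instances, with $f_0=f^\star$. These instances are distinct. Indeed, if $x_i=x_j$, prescribing both coordinates forces $A_i=A_j=\{f^\star(x_i)\}$, and prescribing only one then gives a contradiction. Lemma 3 therefore applies with $d=G_w(\alpha)$. It gives $s=O(\log n)$ and $e^{O(\log^2n)}$ sequences, with constants independent of the distribution.

For one such sequence, call instance $i$ *exposed* if it is typical and $T_i$ contains a far element. Since $T_i$ is not large, it then omits the true label and has at most $w-1$ real labels. A uniformly chosen candidate set of this instance meets $T_i$ with probability at most

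$$(w-1)\big(\gamma+\Delta/(2w)\big)\le1-\Delta/2 .$$

Suppose that $E$ occurs, and take a sequence covering a model that witnesses it. For large $n$, at least $\varepsilon n/2-\varepsilon n/8-s\ge\varepsilon n/4$ pairs contain an exposed instance. Also, at most $s$ training examples have a candidate set disjoint from their $T_i$.

For a fixed sequence, each pair containing an exposed instance produces such a disjoint candidate set with probability at least $\Delta/4$, independently of the other pairs. If there are at least $\varepsilon n/4$ such pairs and $s\le\varepsilon\Delta n/32$, the probability of at most $s$ disjoint sets is at most $e^{-\varepsilon\Delta n/128}$. Therefore

$$\Pr(E)\le e^{-\varepsilon n/48}+e^{O(\log^2n)-\varepsilon\Delta n/128}\to0 .\qquad∎$$

## C Proof of Theorem 4

We first show that $D_w(\alpha)=H(\alpha)$. A box on $D$ points has affine dimension $D$, and models chosen from twin boxes differ by more than $\alpha$ at these points. Thus $D_w(\alpha)\le H(\alpha)$.

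Conversely, suppose that the restriction of $\mathcal F$ to $\{|f-g|>\alpha\}$ has dimension at least $D$. Choose $D$ points of this set on which the restriction has dimension $D$. A full-dimensional convex set lies in the closure of its interior. The restriction therefore contains small closed cubes arbitrarily near the value vectors of $f$ and $g$. These cubes contain boxes satisfying Eq. (1), for any $w$.

Next, $G_w(\alpha)\le2H(\alpha)$. On an anchored set, $f_0$ and the model given by $I=\emptyset$ differ by more than $\alpha$ everywhere. On the points where $A_i$ is a side, the restriction contains a box and so has full dimension. On the remaining points it also has full dimension, because $I=[G]\setminus\{i\}$ gives a model that differs from $f_0$ at only $x_i$ among them. One of the two groups has at least $G/2$ points.

Theorem 1 now shows that condition 1 implies condition 3. Theorem 3, applied with ambiguity bound $\max\{\gamma,1/2\}$, shows that condition 3 implies condition 2. Clearly condition 2 implies condition 1.

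If $\mathcal F$ contains two constants at distance $c>0$, then $H(\alpha)=\dim\mathcal F$ for $\alpha<c$, while $H(\alpha)\le\dim\mathcal F$ always. The pseudo-dimension of a convex class equals its affine dimension, since a restriction with an interior point is pseudo-shattered and one lying in a hyperplane is not. The loss class contains all squares $f^2$, so its pseudo-dimension is at least that of $\mathcal F$. If $\dim\mathcal F<\infty$, the loss class lies in a finite-dimensional vector space and has finite pseudo-dimension.

Finally, if $c=1$ and $\dim\mathcal F=\infty$, the lower bound of Appendix A gives $\mathcal R_n\ge\alpha^2/4$ for all $\alpha<1$. The constant prediction $1/2$ gives $\mathcal R_n\le1/4$. ∎

## D Proof of Theorem 5

Let $\mathcal X=\{2,3,\dots\}$ and $\mathcal U=\{f:0\le f(x)\le2^{-x}\text{ for all }x\}$. This class is totally bounded in the supremum norm. So are both classes below, which are therefore supervised learnable.

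**Part 1.** Let $\mathcal U_v$ consist of all $f$ with $f(x)\in\{j2^{-x}/v:j=0,\dots,v-1\}$ for every $x$. Take $\mathcal F=\mathcal U_v\cup\{1-f:f\in\mathcal U_v\}$. If $w\le v$, then $D_w(1/2)=\infty$.

If $w>v$, every side of a box in a restriction of $\mathcal F$ must contain labels both below and above $1/2$. No model takes values of both kinds, so $D_w(\alpha)\le1$. Since $w>v$ is equivalent to $\gamma<1/v$, Theorem 1 gives the claim.

**Part 2.** Take $\mathcal F=\mathcal U\cup\{1\}$. A box on two or more points cannot use the label $1$, because that label determines the model. Twin boxes on two or more points thus require $2^{-x}>\alpha$ at each point. Hence $D_w(\alpha)\le\max\{1,\log_2(1/\alpha)\}$, and $\mathcal F$ is learnable.

Now let $f^\star=1$, let $\mu$ be uniform on $2n^2$ points, and draw one false label uniformly from $[0,2^{-x}]$. This is admissible for every $\gamma$. With probability at least $3/4$, no instance repeats. Some member of $\mathcal U$ is then consistent, and its risk is at least $9/16$. ∎

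## E Proof of Theorem 6

The first class is $[0,\tau]^D\cup[1-\tau,1]^D$ on $\mathcal X=[D]$. The second consists of the polynomials of degree less than $D$ that map $[0,1]$ into $[0,\tau]$ or into $[1-\tau,1]$.

In both classes, one true label predicts all the others within $\tau$, so $m(\tau)=1$. On $D$ distinct points, both restrictions contain cubes around the constant vectors $\tau/2$ and $1-\tau/2$. Neither class has a box on $D+1$ points. Hence $D_w(\alpha)=D$ for $\alpha\le1/2$.

**The first class.** Split the sample into blocks of length $j=\lceil2\sqrt D\rceil+1\le4\sqrt D$. By Maclaurin's inequality, the probability that a block has no repeated instance is largest for uniform $\mu$. It is thus at most $e^{-j(j-1)/(2D)}<1/2$.

At the first repetition, the two candidate sets share a false label with probability at most $\gamma$, since $k=2$. Otherwise, their intersection is a singleton and reveals the true label. Predicting this label everywhere has risk at most $\tau^2$. Each block independently reveals a true label with probability at least $(1-\gamma)/2$, which proves the first bound.

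**The second class.** Let $\mu$ be uniform on $[0,1]$. Draw polynomials $p$ and $q$ independently and uniformly from small coefficient balls around the constants $\tau/2$ and $1-\tau/2$. In one experiment, the target is $p$ and the false label is $q(x)+\xi$. In the other, the target is $q$ and the false label is $p(x)+\xi$. Here $\xi$ is drawn afresh, uniformly from $[0,\delta]$. For small balls and small $\delta>0$, both experiments are admissible with ambiguity degree zero.

For $n\le D$ distinct instances, the vectors $(p(x_i))_i$ and $(q(x_i))_i$ are independent and have densities on $\mathbb R^n$. Translation is continuous in $L^1$. By dominated convergence, both sample laws therefore converge in total variation, as $\delta\to0$, to the law of $(x_i,\{p(x_i),q(x_i)\})_{i\le n}$.

An output $\hat f$ has risk at least $\int(\hat f-\tau)_+^2\,d\mu$ in the first experiment, and at least $\int(1-\tau-\hat f)_+^2\,d\mu$ in the second. These quantities sum to at least $(1-2\tau)^2/2\ge1/8$. Averaging over the experiments and letting $\delta\to0$ gives $\mathcal R_n\ge1/16$. ∎
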